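# Nonlinear System Identification with a Guaranteed Region of Attraction Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a vector field under the constraint that a given set lies in the region of attraction (ROA) of the origin. We prove that no algorithm can impose this constraint without conservatism. The result holds for Matérn kernels in every dimension $n\ge5$ and for the Gaussian kernel in every dimension $n\ge6$. The optimal cost of the constrained kernel regression with $m$ samples cannot be computed even within a factor $1+m^{1/n}$. No method that guarantees the constraint reaches accuracy $\varepsilon$ in a time bounded by a computable function of $\varepsilon$, even with arbitrarily precise measurements at points of its choice. Polynomial Lyapunov functions whose degree is a computable function of $\varepsilon$ do not suffice either. The proof places a knotted three-dimensional sphere in the flow. We then show that the obstruction disappears when a set of initial states of measure zero is exempted. In every fixed dimension, any estimate with known error bounds can be turned in polynomial time into an almost globally stable model, with essentially twice those bounds on the true ROA.

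## 1 Introduction

A model fitted to data from a stable system need not be stable. Stability is therefore often imposed during the estimation. In [1], Khosravi and Smith formulate regression in a reproducing kernel Hilbert space (RKHS) subject to the requirement that a known set $\Omega$ belongs to the ROA of the model. They reach a convex program by assuming a quadratic Lyapunov function. Related methods use Gaussian mixtures [2], learned changes of coordinates [3] and neural Lyapunov functions [4]. Recently, a class of models that are stable by design was shown to approximate every sufficiently smooth exponentially stable system on compact subsets of its ROA [5]. One would like to complete this development with a method that guarantees the prior knowledge, assumes nothing about the Lyapunov function, and has a known cost for a given accuracy.

The existing negative results do not exclude such a method. Lyapunov stability and global asymptotic stability of polynomial vector fields are undecidable [6], [7]. The degree needed for a polynomial Lyapunov function is, in the worst case, exponential in the ratio of the Lipschitz constant to the decay rate [8], [9]. These results concern one exactly specified vector field. An estimator may change the field by $\varepsilon$, and can thus replace a system that is hard to certify by a neighbor that is easy. A lower bound for identification has to survive every such change.

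In this paper, we prove that the desired method does not exist. From a knot $S^3\to\mathbb R^5$ we compute a vector field and a positive tolerance. If the knot is trivial, the field is a limit of stable fields in the norm of the RKHS. Otherwise, no model within the tolerance satisfies the ROA constraint. Since triviality is undecidable [10], three impossibility results follow (Theorem 6). One of them concerns the optimization problem of [1], as posed there before the Lyapunov function is restricted. Following this, we show that attraction of *almost every* initial state can be guaranteed in polynomial time, with no assumption on the Lyapunov function (Theorem 7).

Several ideas are borrowed. The relation between asymptotic stability and the topology of spheres goes back to [11] and is developed in [12]. Deriving non-computable growth from unrecognizability is due to Nabutovsky [13]. Our obstruction is an instance of Ważewski's retraction principle [14], and the auxiliary rotation in Section 4.2 is suggested by Wilson's plugs [15]. The positive result combines Rantzer's densities [16], [17] with shortest paths on a grid, as in [18]. Smooth feedbacks that stabilize almost every state are studied in [19].

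## 2 Notations and Preliminaries

The Euclidean norm is $|\cdot|$, and $\|f\|_A:=\sup_{x\in A}|f(x)|$. The closed ball with center $c$ and radius $r$ is $\mathcal B(c,r)$. Smooth means $C^\infty$.

A smooth map is *effective* if a program approximates it and each of its derivatives, uniformly on compact sets, to any requested precision. Effective maps are closed under algebraic operations, composition, integration and inversion of embeddings, and they include the usual cutoff functions. A true strict inequality between such maps on an explicitly given compact set can be verified in finite time [20]. We also use Tarski's theorem that first-order statements about real polynomials with rational coefficients are decidable [21].

A *knot* is a polynomial map $k:\mathbb R^4\to\mathbb R^5$ with rational coefficients that embeds the unit sphere $S^3$. It is *trivial* if this embedding is ambient isotopic, in $S^5=\mathbb R^5\cup\{\infty\}$, to the standard inclusion.

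**Theorem 1.**

*i) (Shaneson [22]) A knot is trivial if and only if its complement in $S^5$ is homotopy equivalent to a circle.*

*ii) (Nabutovsky and Weinberger [10]) No algorithm decides whether a given knot is trivial.*

The parametrization of the knot is immaterial by Cerf's theorem [23]. So is its encoding. A locally flat piecewise linear knot can be smoothed [24], and a polynomial knot with a homotopy equivalent complement can then be found by enumeration.

## 3 Problem Statement

Let $\mathcal X=[-\ell,\ell]^n$ with $\ell$ rational, and let $\Omega\subseteq\mathcal X$ be a compact neighborhood of the origin. After a rescaling, we assume $\mathcal B(0,4)\subseteq\Omega$.

A *model* is a locally Lipschitz vector field $f$ on $\mathcal X$ or on $\mathbb R^n$. The set $\mathrm{ROA}(f)$ consists of the initial states whose solution exists for all $t\ge0$ and tends to the origin. The prior knowledge is described by

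$$\mathcal C:=\{f \mid 0\text{ is an asymptotically stable equilibrium of } f,\ \ \Omega\subseteq\mathrm{ROA}(f)\}.$$

The hypothesis space $\mathcal H$ is an RKHS of vector fields that is continuously embedded in $C^1(\mathcal X,\mathbb R^n)$. We fix an integer $L\ge1$ such that each $f\in\mathcal H$ has Lipschitz constant at most $L\|f\|_{\mathcal H}$. The unknown system belongs to

$$\mathcal S:=\{f\in\mathcal C\cap\mathcal H \mid \|f\|_{\mathcal H}\le1\}.$$

**Assumption 1.** One of the following holds.

- **(A)** $n\ge5$, and $\mathcal H$ contains every smooth field, with $\|f\|_{\mathcal H}\le C\|f\|_{C^s}$ for some fixed $C$ and $s$.
- **(B)** $n\ge6$, and there is an effective function $\omega>0$ such that $\omega F\in\mathcal H$ for every polynomial field $F$. When $F$ has rational coefficients, an upper bound on $\|\omega F\|_{\mathcal H}$ can be computed from $F$.

Diagonal Matérn kernels of Sobolev order above $n/2+1$ satisfy (A). The diagonal Gaussian kernel with rational bandwidth $\sigma$ satisfies (B) with $\omega=e^{-|x|^2/2\sigma^2}$, because the functions $\omega x^\alpha/(\sigma^{|\alpha|}\sqrt{\alpha!})$ are orthonormal in the scalar space [25].

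Given data $(x_i,y_i)_{i=1}^m$ and $\lambda>0$, the estimation problem of [1], with identity weights, is

$$J^*:=\inf_{f\in\mathcal C\cap\mathcal H}J(f),\qquad J(f):=\sum_{i=1}^m|y_i-f(x_i)|^2+\lambda\|f\|_{\mathcal H}^2.\tag{1}$$

We also consider methods that are not based on (1).

**Definition 1.** An *identification algorithm* receives a rational $\varepsilon>0$. It may toss coins and may measure the unknown field at rational points, with precisions of its choice. It may return a model, in the form of a program that approximates the model uniformly on $\mathcal X$. The algorithm is *sound* if every model it returns lies in $\mathcal C$, whichever field in the unit ball of $\mathcal H$ is measured.

Soundness is what a guarantee of stability means. It holds for methods with hard constraints, for models that are stable by design, and for methods that verify a certificate before answering. The returned model need not belong to $\mathcal H$.

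**Problem.** Solve (1) approximately. More generally, find a sound algorithm that estimates every $f\in\mathcal S$ within $\varepsilon$ on $\Omega$, with a known bound on its running time.

## 4 Main Results: Limits of Identification

### 4.1 From Knots to Vector Fields

For $\xi\in\mathbb R^5$, write $\xi':=(\xi_1,\xi_2)$. Let $\Pi:=\{\xi'=0\}$ and $Q:=\mathcal B(2e_5,1/2)$. We first confine the knotting to $Q$.

**Lemma 2.** *From a knot $k$, one can compute a rational $r\in(0,1/2)$ and an effective embedding*

$$\varphi:\mathbb R^5\setminus E\to\mathbb R^5,\qquad E:=\{\xi\in Q \mid |\xi'|\ge r\},$$

*such that $\varphi$ is the identity outside $Q$ and $\mathbb R^5\setminus\varphi(\Pi)$ is diffeomorphic to the complement of the knot. If $k$ is trivial, then $\varphi$ extends to a diffeomorphism $\Phi$ of $\mathbb R^5$.*

*Proof.* The normal bundle of $k$ is trivial, since $\pi_2(SO(2))=0$. Approximating a normal frame, we obtain rational polynomial maps $a_1,a_2$ for which

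$$\psi(z,z_5):=k(z)+(|z|^2-1)a_1(z)+z_5a_2(z)$$

is an orientation-preserving embedding of a thin closed tube $A\cong S^3\times D^2$ around $S^3\times\{0\}$. Such maps and a rational radius of the tube are found by enumeration and Tarski's theorem.

After composing with an affine map, we have $\psi(e_1)=e_1$ and $\mathrm D\psi(e_1)=\mathbb I$. Using a cutoff at scale $t$, we make $\psi$ equal to the identity on a small ball around $e_1$. This changes $\psi$ by $O(t)$ in $C^1$, with a computable constant. For a computably small $t$, the change is therefore an isotopy of embeddings.

Let $I$ be the inversion at $e_1$, followed by a rational similarity, chosen so that $S^3$ goes to $\Pi\cup\{\infty\}$ and the complement of the small ball goes into $Q$. Set $\varphi:=I\psi I^{-1}$. Its domain contains $\mathbb R^5\setminus E$ for a computably small $r$. This proves the first claim.

Now let $k$ be trivial. After an ambient isotopy, $\psi$ fixes $S^3$ pointwise. By the uniqueness of closed tubular neighborhoods [26, Ch. 4], it is isotopic to a map $(z,b)\mapsto(z,R(z)b)$ with $R:S^3\to SO(2)$. Since $R$ is null-homotopic, $\psi$ is isotopic to the inclusion of $A$. By isotopy extension [26, Ch. 8], $\psi$ extends to a diffeomorphism of $S^5$. Its conjugate by $I$ is $\Phi$. ∎

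By injectivity, $\varphi$ maps $Q\setminus E$ into $Q$. We will compute only with $\varphi$. The extension $\Phi$ is used only in the proofs.

We work in $\mathbb R^d$, where $d=5$ in case (A) and $d=6$ in case (B). For $d=5$, let $\mathrm{pr}$ be the identity. For $d=6$, write

$$x=(\xi_1,\dots,\xi_4,\ \xi_5\cos\theta,\ \xi_5\sin\theta),\qquad \xi_5\ge0,\qquad \mathrm{pr}(x):=\xi .$$

In $\mathbb R^6$, the symbols $\Pi,Q,E$ denote the preimages under $\mathrm{pr}$, and $\varphi,\Phi$ act on $\xi$ and preserve $\theta$. These maps are smooth, as they are the identity near $\xi_5=0$.

The set $E$ is contained in

$$E':=\{\tfrac32\le|x|\le\tfrac52,\ \ |\xi'|\ge\tfrac{2r}5|x|,\ \ \xi_5\ge\tfrac35|x|\},$$

which is a compact subset of $O:=\{1<|x|<3,\ \xi'\ne0,\ \xi_5>0\}$. Choose effective functions $\mu,\chi_1,\chi_2$ of $\xi$, with values in $[0,1]$, such that $1-\mu$, $\chi_1$ and $\chi_2$ have compact support in $O$ and

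$$\mu=0\text{ near }E',\qquad \chi_1=1\text{ near }\operatorname{supp}(1-\mu),\qquad \chi_2=1\text{ near }\operatorname{supp}\chi_1 .$$

For $x\neq0$, define

$$U(x):=\int_2^{|x|}\mu\Big(\frac{tx}{|x|}\Big)\frac{dt}t .$$

Then $x\cdot\nabla U=\mu$, and $U=0$ near $E'$.

For a function $a$ that is constant near $E$, let $\bar a$ equal $a\circ\varphi^{-1}$ on the image of $\varphi$, and that constant elsewhere. This operation preserves smoothness and effectivity, and $\bar a=a$ outside $Q$. Similarly, let $u$ be the push-forward by $\varphi$ of the field $-\mu(x)x$, extended by zero. Then

$$u\cdot\nabla\bar a=-\overline{\mu\,x\cdot\nabla a},\qquad\text{and in particular}\qquad u\cdot\nabla\bar U=-\bar\mu^2.\tag{2}$$

If $k$ is trivial, let $g$ be the push-forward of $-x$ by $\Phi$, and let $V_0:=|\Phi^{-1}|^2$. In that case $\bar a=a\circ\Phi^{-1}$, and

$$u=\bar\mu g,\qquad g\cdot\nabla\bar a=-\overline{x\cdot\nabla a},\qquad g\cdot\nabla V_0=-2V_0.\tag{3}$$

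Next, we surround the knot by a tube that solutions can leave but cannot enter. The function $q(x):=|\xi'|/|x|^2$ satisfies $-x\cdot\nabla q=q$ off $\Pi$. Choose a rational $c>0$ such that $10c<\min\{r,1/8\}$ and the set $T_0:=\{1\le|x|\le3,\ q\le c\}$ is disjoint from $\operatorname{supp}\chi_2$. Define

$$T:=\varphi(T_0),\qquad \Gamma:=\varphi(T_0\cap\{q=c\}).$$

Write the points of $\mathbb R^n$ as $(x,w)\in\mathbb R^d\times\mathbb R^{n-d}$, and let

$$D:=\{1\le|x|\le3,\ |w|\le1\}.$$

This set lies in the interior of $\Omega$.

**Definition 2.** A model $f=(f_x,f_w)$ is *adapted* if, on $D$,

$$x\cdot f_x<0\ \text{ for }|x|\in\{1,3\},\qquad w\cdot f_w<0\ \text{ for }|w|=1,\qquad f_x\cdot\nabla(q\circ\varphi^{-1})>0\ \text{ for }x\in\Gamma.$$

The field $(u(x),-w)$ is adapted. Adaptedness is preserved under multiplication by a positive function and under small uniform perturbations.

**Lemma 3.** *If $k$ is nontrivial, then every adapted model has a solution that remains in $D$ for all $t\ge0$.*

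*Proof.* Suppose that an adapted model has no such solution. A solution can leave $D$ only through $\{|x|=1\}$. Hence each solution starting in $D$ with $|x|>1$ reaches this set at a finite first time $t_*$. By transversality, $t_*$ is continuous in the initial state.

If $x(0)\notin T$, then $x(t)\notin T$ on $[0,t_*]$. Indeed, just before a first entrance into $T$ we would have $q\circ\varphi^{-1}>c$. The entrance would then occur on $\Gamma$ with a nonpositive derivative of $q\circ\varphi^{-1}$, contrary to Definition 2.

Now consider the knot complement $W:=\mathbb R^5\setminus\varphi(\Pi)$. We deform $W$ within itself in three steps.

*Step 1.* Retract radially onto $\mathcal B(2e_5,5/8)$. This avoids $\varphi(\Pi)$, since the center lies on $\Pi$ and $\varphi(\Pi)$ coincides with $\Pi$ outside $Q$.

*Step 2.* Move each point $\varphi(\xi)$ with $0<|\xi'|\le10c$ by stretching $\xi'$ to length $10c$, and fix all other points. Afterwards, all points lie in $\mathcal B(2e_5,3/4)$. They are also outside $\mathrm{pr}(T)$, because $|\xi'|\le9c$ on $T_0$.

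*Step 3.* From each resulting point $\xi$, start the model with $w=0$, and with $\theta=0$ if $d=6$. Follow $\mathrm{pr}(x(st_*))$ for $s\in[0,1]$. This path avoids $\varphi(\Pi)$, since the solution avoids $T$.

The deformation ends in $\{|\xi|=1\}\setminus\Pi=S^4\setminus S^2$, which is homotopy equivalent to a circle. Thus, up to homotopy, the identity of $W$ factors through a circle. It follows that $\pi_j(W)=0$ for $j\ge2$ and that $\pi_1(W)$ embeds in $\mathbb Z$. By Alexander duality, $H_1(W)=\mathbb Z$, so $\pi_1(W)=\mathbb Z$. Whitehead's theorem gives $W\simeq S^1$, and $k$ is trivial by Theorem 1. ∎

**Remark 1.** The proof uses only the velocity conditions and the continuous dependence on the initial state. Time-varying models and models with hidden states are therefore subject to the same obstruction.

### 4.2 Hard Systems in the Reproducing Kernel Hilbert Space

The field $u$ vanishes on an open set, which is impossible for a nonzero field in the Gaussian RKHS. In case (B), we use instead a field $P^2v$ that stops on an algebraic hypersurface. The next lemma shows that a small polynomial perturbation can carry solutions far along this hypersurface. This allows two different Lyapunov functions to be joined across it.

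**Lemma 4.** *Let $Y\subset\mathbb R^d\setminus\{0\}$ be compact, let $v$ be a polynomial field, and let $P$ be a polynomial. Assume that $M:=Y\cap\{P=0\}$ lies in the interior of $Y$ and that $\nabla P\ne0$ on $M$. Let $V_+,V_-$ be smooth near $Y$, and suppose that*

*a) $v\cdot\nabla V_\pm<0$ on $Y\cap\{\pm P\ge0\}$;*

*b) at each point of $M\cap\operatorname{supp}(V_+-V_-)$, some vector $e$ tangent to $M$ satisfies both $e\cdot\nabla V_+<0$ and $e\cdot\nabla V_-<0$.*

*Then there is a polynomial field $G$ with $G(0)=0$ such that, for every sufficiently small $\delta>0$, the field*

$$F_\delta:=(P^2+\delta^2)v+\delta G$$

*admits a smooth function $V$ with $F_\delta\cdot\nabla V<0$ on $Y$.*

*Proof.* Write $\dot P:=v\cdot\nabla P$ and $M_1:=M\cap\operatorname{supp}(V_+-V_-)$. Replace $V_+$ by $V_+-\eta\dot P$, with $\eta>0$ so small that a) persists and b) persists on the compact set $M_1$. Let $\Delta$ be the new difference $V_+-V_-$.

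On $M\setminus M_1$, we have $\dot P\Delta=-\eta\dot P^2$. At a point of $M$ where $\dot P=0$, the vector $v$ is tangent to $M$ and decreases both functions. Hence, at every point of $M$, either $\dot P\Delta<0$ or some tangent vector decreases both functions. Taking $e=0$ or a large multiple of that vector, we get

$$\tfrac1\pi\dot P\Delta+e\cdot\nabla V_\pm<0\qquad\text{for both signs.}\tag{4}$$

This condition is open, and it is convex in $e$. A partition of unity gives a continuous tangent field $e$ on $M$ that satisfies (4). Approximate $e/(|x|^2|\nabla P|^2)$ uniformly on $M$ by a polynomial field $\hat G$, and set

$$G:=|x|^2\big(|\nabla P|^2\hat G-(\hat G\cdot\nabla P)\nabla P\big).$$

Then $G(0)=0$, $G\cdot\nabla P\equiv0$, and $G$ approximates $e$ on $M$. For a close enough approximation, compactness gives $c_0>0$ such that, on $Y\cap\{|P|\le c_0\}$, (4) holds with $G$ in place of $e$ and $v\cdot\nabla V_\pm<0$ for both signs.

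Define

$$s:=\tfrac12+\tfrac1\pi\arctan(P/\delta),\qquad V:=V_-+s\Delta,\qquad N:=(1-s)\nabla V_-+s\nabla V_+ .$$

Since $G\cdot\nabla P=0$, we have $F_\delta\cdot\nabla s=\delta\dot P/\pi$. Therefore,

$$F_\delta\cdot\nabla V=(P^2+\delta^2)\,v\cdot N+\delta\big(G\cdot N+\tfrac1\pi\dot P\Delta\big).$$

Where $|P|\le c_0$, both terms are negative. Where $\pm P\ge c_0$, the right-hand side converges uniformly to $P^2\,v\cdot\nabla V_\pm<0$ as $\delta\to0$. ∎

**Theorem 5.** *Let Assumption 1 hold. From a knot $k$, one can compute an effective field $f_k\in\mathcal H$ with $\|f_k\|_{\mathcal H}\le1/2$, and a rational $\varepsilon_k\in(0,1)$, with the following properties.*

*i) If $k$ is trivial, then $f_k$ is a limit in $\mathcal H$ of fields in $\mathcal S$. For these fields, the origin is exponentially stable and attracts all of $\mathcal X$.*

*ii) If $k$ is nontrivial, then every model $f$ with $\|f-f_k\|_D\le\varepsilon_k$ has a solution that remains in $D$ forever. In particular, $f\notin\mathcal C$.*

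*Proof.* In each case, we compute a field $F$ on $\mathbb R^d$ such that $(F(x),-w)$ is adapted. We then set $f_k:=c_k\,\omega\,(F(x),-w)$, where $\omega=1$ in case (A), and the rational $c_k>0$ is small enough for the norm bound. The margins in Definition 2 give a computable $\varepsilon_k$ such that every model within $\varepsilon_k$ of $f_k$ on $D$ is adapted. Part ii) then follows from Lemma 3.

For part i), we exhibit perturbations $F_\delta$ of $F$ that point strictly inward on the faces of $[-\ell,\ell]^d$ and attract this cube to an exponentially stable origin. These properties are preserved by appending $\dot w=-w$ and multiplying by $c_k\omega$.

*Case (A).* Take $F:=u$. If $k$ is trivial, let $F_\delta:=u+\delta g$. By (3), $F_\delta=(\bar\mu+\delta)g$. This is a positive multiple of a field that is conjugate to $-x$ and equals $-x$ outside $Q$. It has the required properties, and the corresponding fields converge to $f_k$ in $\mathcal H$ as $\delta\to0$.

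*Case (B), construction.* Let $Y:=[-\ell,\ell]^6\cap\{|x|\ge1\}$. Let $\beta$ be an effective cutoff that equals $1$ for $|x|\le3$ and $0$ for $|x|\ge4$. Define

$$v_0:=u+\beta\,\partial_\theta,\qquad P_0:=\bar\chi_2\cos\theta+1-\bar\chi_2 ,$$

where $\partial_\theta=(0,0,0,0,-x_6,x_5)$. Fix a rational $\kappa>0$ with $4\kappa|x\cdot\nabla\chi_1|\le1$ everywhere.

We search for a polynomial field $v$ with $v(0)=0$ and a polynomial $P$, both with rational coefficients, that satisfy four conditions.

1. On the cube, $|P-P_0|<\frac1{10}$, $|\partial_\theta(P-P_0)|<\frac1{10}$ and $P^2+|\nabla P|^2>0$.
2. On $\mathcal B(0,1)$, $\|\mathrm Dv-\mathrm Dv_0\|<\frac12$. On the faces of the cube, $v$ points strictly inward.
3. The field $(v(x),-w)$ is adapted.
4. On $Y$,

$$v\cdot\nabla\bar U-\kappa\bar\chi_1\,\alpha(v)+2\kappa|v\cdot\nabla\bar\chi_1|<0,\qquad \alpha:=\frac{P\,d\sin\theta-\sin\theta\,dP}{P^2+\sin^2\theta}.\tag{5}$$

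On $\operatorname{supp}\bar\chi_1$, we have $P_0=\cos\theta$. By the first condition, the form $\alpha$ is well defined there.

To see that the search ends, consider $(v_0,P_0)$. The field $u$ has no $\theta$ component, so $\alpha(v_0)=1$ on $\operatorname{supp}\bar\chi_1$. By (2), the left-hand side of (5) is at most $-1/2$ where $\bar\mu=1$. Where $\bar\mu<1$, the function $\bar\chi_1$ is locally equal to $1$, and the left-hand side is at most $-\kappa$. The other conditions also hold for $(v_0,P_0)$, except possibly $P^2+|\nabla P|^2>0$. All conditions are open in $C^1$. They are therefore met by close polynomial approximations, after a small shift of $P$ provided by Sard's theorem.

Set $F:=P^2v$. Since $P>0$ on $\Gamma$ and on the spheres $|x|\in\{1,3\}$, the field $(F(x),-w)$ is adapted.

*Case (B), trivial knots.* We verify the hypotheses of Lemma 4. The zero set $M$ lies in $\operatorname{supp}\bar\chi_2$, hence in the interior of $Y$.

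Choose a smooth function $\operatorname{ang}:\mathbb C\setminus\{0\}\to[-2,2]$ that is constant on rays and equals the principal argument near the closed right half-plane. Define

$$\vartheta_\pm:=\operatorname{ang}\big(\pm(P+i\sin\theta)\big),\qquad V_\pm:=\bar U-\kappa\bar\chi_1\vartheta_\pm+\eta V_0 .$$

On $\operatorname{supp}\bar\chi_1\cap\{\pm P\ge0\}$, we have $d\vartheta_\pm=\alpha$. Thus (5) gives hypothesis a) for a sufficiently small $\eta>0$.

The difference $V_+-V_-$ is supported in $\operatorname{supp}\bar\chi_1$. At a point of $M$ in this set, $|\cos\theta|<\frac1{10}$, and therefore $\partial_\theta P\ne0$. The vector

$$e:=g-\frac{g\cdot\nabla P}{\partial_\theta P}\,\partial_\theta$$

is tangent to $M$. Since $P=0$ and $dP(e)=0$, we have $\alpha(e)=0$. The functions $\bar U$, $\bar\chi_1$ and $V_0$ do not depend on $\theta$. Hence (3) gives

$$e\cdot\nabla V_\pm\le-\bar\mu+2\kappa\,\big|\overline{x\cdot\nabla\chi_1}\big|-2\eta V_0<0 .$$

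Here we used that the middle term is at most $1/2$ and vanishes unless $\bar\mu=1$. This is hypothesis b).

Let $F_\delta$ be given by Lemma 4. We have $P>9/10$ on the faces of the cube and on $\mathcal B(0,1)$. For small $\delta$, the field $F_\delta$ therefore points strictly inward on the faces. By the lemma, every solution leaves $Y$, and so it enters $\mathcal B(0,1)$. On this ball, $v_0=-x+\partial_\theta$, and the second condition gives $x\cdot v\le-|x|^2/2$. Since $G(0)=0$, we get $x\cdot F_\delta\le-|x|^2/4$ there for small $\delta$.

Finally, $F_\delta-F=\delta G+\delta^2v$, where $G$ and $v$ are fixed polynomial fields. This gives the convergence in $\mathcal H$. ∎

**Remark 2.** For $n\ge6$, a Sobolev space satisfies (B) with $\omega=1$, and $f_k$ is then a rational polynomial field. Hence the uniform distance from a rational polynomial field $F$ to $\mathcal C$ is not computable. Likewise, given $F$ and $\varepsilon$, it is undecidable whether some Lipschitz feedback $\nu$ with $|\nu|\le\varepsilon$ achieves $F+\nu\in\mathcal C$.

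### 4.3 Uncomputability of the Identification Problem

We can now state the main result. The dimension, the set $\Omega$ and the kernel are fixed.

**Theorem 6.** *Under Assumption 1, the following hold.*

*i) No algorithm, given rational data and a rational $\lambda>0$ with $J^*>0$, returns a number in $[J^*,(1+m^{1/n})J^*]$. Nor does any algorithm return a model in $\mathcal C\cap\mathcal H$ whose cost lies in this interval.*

*ii) There is no sound algorithm and computable function $t(\varepsilon)$ such that, for every $f\in\mathcal S$, the algorithm returns with positive probability, within $t(\varepsilon)$ steps, a model $\hat f$ with $\|\hat f-f\|_\Omega\le\varepsilon$.*

*iii) There is no computable function $\mathrm{deg}(\varepsilon)$ with the following property: for every $f\in\mathcal S$, there are a model $\hat f$ and a polynomial $V$ of degree at most $\mathrm{deg}(\varepsilon)$ such that*

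$$\|\hat f-f\|_\Omega\le\varepsilon,\qquad \hat f\cdot\nabla V<0\ \text{ on }\ \Omega\setminus\mathcal B(0,\varepsilon).$$

*Proof.* In each part, we show that the excluded object would decide whether a knot $k$ is trivial. This contradicts Theorem 1.

*i)* For a small rational $h>0$, let $x_1,\dots,x_m$ be the points of $h\mathbb Z^n\cap\mathcal B(0,4)$. Set $\lambda:=h^2$ and $A:=1+m^{1/n}=O(1/h)$. Compute rational vectors $y_i$, not all zero, with $\sum_i|y_i-f_k(x_i)|^2\le\lambda/2$. Then $J^*>0$.

Suppose that $f\in\mathcal H$ and $J(f)\le A\lambda$. Then $\|f\|_{\mathcal H}\le\sqrt A$ and $|f(x_i)-y_i|\le\sqrt A\,h$. Every point of $D$ is within $\sqrt n\,h$ of some $x_i$, so

$$\|f-f_k\|_D\le(\sqrt A+1)(1+L\sqrt n)\,h=O(\sqrt h).\tag{6}$$

Choose $h$ so that this bound is below $\varepsilon_k/2$.

If $k$ is trivial, Theorem 5 and the continuity of $J$ give $J^*\le J(f_k)<\lambda$. If $k$ is nontrivial, Theorem 5 and (6) give $J^*\ge A\lambda$. A number in $[J^*,AJ^*]$ is thus below $A\lambda$ exactly when $k$ is trivial.

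Similarly, a feasible model of cost at most $AJ^*$ is within $\varepsilon_k/2$ of $f_k$ on $D$ if $k$ is trivial, and is farther than $\varepsilon_k$ otherwise. Computing this distance approximately separates the two cases.

*ii)* Set $\varepsilon:=\varepsilon_k/4$. Simulate the algorithm for $t(\varepsilon)$ steps on all sequences of coin tosses. Answer each measurement with an approximation of $f_k$ whose error is at most half of the requested one. Only finitely many measurements occur.

If $k$ is trivial, choose $f\in\mathcal S$ so close to $f_k$ that $\|f-f_k\|_\Omega\le\varepsilon$ and all these answers are valid measurements of $f$. Then some run returns a model within $\varepsilon_k/2$ of $f_k$ on $D$. If $k$ is nontrivial, soundness and Theorem 5 show that every returned model is farther than $\varepsilon_k$. Again the two cases can be separated.

*iii)* Set $\varepsilon:=\varepsilon_k/4$, and compute a rational polynomial field $\tilde f$ with $\|\tilde f-f_k\|_D\le\varepsilon$. By Tarski's theorem, we can decide whether some polynomial $V$ of degree at most $\mathrm{deg}(\varepsilon)$ satisfies

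$$\tilde f\cdot\nabla V<3\varepsilon|\nabla V|\quad\text{on }D.\tag{7}$$

If $k$ is trivial, take $f\in\mathcal S$ within $\varepsilon$ of $f_k$, together with the corresponding $\hat f$ and $V$. Then $\|\tilde f-\hat f\|_D\le3\varepsilon$, and (7) holds.

Conversely, (7) implies $\nabla V\neq0$ on $D$. The field $\tilde f-3\varepsilon\nabla V/|\nabla V|$, extended by a cutoff, is then a model within $\varepsilon_k$ of $f_k$ on $D$. The function $V$ decreases strictly along it on the compact set $D$, so no solution remains in $D$. By Theorem 5, $k$ is trivial. ∎

**Remark 3.** For each $\varepsilon$, some finite degree does suffice in iii). By the Arzelà–Ascoli theorem, $\mathcal S$ contains a finite $\varepsilon$-net. Each of its members has a smooth Lyapunov function, which can be approximated in $C^1$ by a polynomial. Thus the necessary degree is finite, but it is bounded by no computable function of $\varepsilon$.

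**Remark 4.** Let $\mathcal C_1,\mathcal C_2,\dots$ be finite subsets of $\mathcal C$ that can be listed from their index, for example stable-by-design networks of bounded size and bit length. Then no computable $N(\varepsilon)$ makes $\mathcal C_{N(\varepsilon)}$ approximate all of $\mathcal S$ within $\varepsilon$ on $\Omega$. Otherwise, returning a random member would contradict ii). Universal approximation theorems for such classes therefore admit no computable rate in terms of smoothness alone.

### 4.4 Towards a Tractable Formulation

We now require attraction only for almost every initial state. The dimension $n\ge1$ is arbitrary but fixed, and Assumption 1 is not needed.

Given a rational $\varepsilon\in(0,1)$, set

$$B:=n\ell L,\qquad \tau:=\frac{\varepsilon}{20L(B+1)},\qquad h:=\frac{\ell}{\lceil20n\ell/(\varepsilon\tau)\rceil},\qquad r_0:=nh .$$

Let $\mathcal Z:=h\mathbb Z^n\cap\mathcal X$. Its cardinality $n_g$ is polynomial in $L/\varepsilon$.

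The input consists of a rational estimate $y_z$ of $f(z)$ and a rational error bound $\sigma_z\ge0$ for each $z\in\mathcal Z$. These may come from any unconstrained method, for example kernel regression on trajectory data. Define

$$\sigma(x):=\max\{\sigma_z \mid z\in\mathcal Z,\ |z-x|\le\varepsilon\}.$$

**Theorem 7.** *In time polynomial in $L/\varepsilon$ and the length of the input, one can construct a model $\hat f\in C^3(\mathbb R^n,\mathbb R^n)$ that can be evaluated in polynomial time and has the following properties.*

*i) For every input, the origin is exponentially stable and $\mathbb R^n\setminus\mathrm{ROA}(\hat f)$ has Lebesgue measure zero.*

*ii) Let $f$ be an $L$-Lipschitz field on $\mathcal X$ with $f(0)=0$ and $|f(z)-y_z|\le\sigma_z$ for all $z\in\mathcal Z$. Then*

$$|\hat f(x)-f(x)|\le2\sigma(x)+\varepsilon\qquad\text{for all }x\in\mathrm{ROA}(f).$$

*iii) For $f$ as in ii), the initial states in $\mathrm{ROA}(f)$ whose solution under $\hat f$ is outside $\mathcal B(0,\varepsilon)$ at time $t$ have volume at most $\Lambda e^{-t/\Lambda}$, where $\Lambda$ is polynomial in $L/\varepsilon$.*

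*Proof. Construction.* Draw an edge from $z$ to $z'$ in $\mathcal Z$ if its velocity $v=(z'-z)/\tau$ satisfies

$$|v|\le B+1,\qquad |v-y_z|\le\sigma_z+\varepsilon/4.\tag{8}$$

Let $\mathcal Z_0$ be the set of nodes from which the node $0$ can be reached. For each $z\in\mathcal Z_0$, find a shortest path to $0$. Let $\gamma_z:[0,t_z]\to\mathcal X$ traverse this polygon, spending time $\tau$ on each edge. Then $t_z\le n_g$.

The $C^3$ function $\zeta(x):=\prod_{i}\max\{0,1-x_i^2/h^2\}^4$ is supported in $\mathcal B(0,r_0)$. Define

$$\rho(x):=\sum_{z\in\mathcal Z_0}\int_0^{t_z}\Big(1+\frac t{n_g}\Big)\zeta(x-\gamma_z(t))\,dt,$$

$$j(x):=\sum_{z\in\mathcal Z_0}\int_0^{t_z}\Big(1+\frac t{n_g}\Big)\zeta(x-\gamma_z(t))\,\dot\gamma_z(t)\,dt .$$

We have $0\le\rho\le2n_g^2$ and $|j|\le(B+1)\rho$. Put $t_0:=h/(4B+4)$ and $\rho_0:=(7/16)^{4n}t_0$. Let $p\ge n+2$ be the least even integer with

$$2^p\ge\max\Big\{\frac{4(B+1)n_g^2}{r_0},\ \frac{4B}{\varepsilon\rho_0}\Big\}.\tag{9}$$

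Thus $2^p$ is polynomial in $L/\varepsilon$. With $b(x):=(2r_0/|x|)^p$, the model is

$$\hat f:=\frac{j-bx}{\rho+b}=\frac{|x|^pj-(2r_0)^px}{|x|^p\rho+(2r_0)^p}.\tag{10}$$

It is of class $C^3$ and equals $-x$ outside a compact set, so its flow is complete. At a rational point, the integrands are piecewise polynomial in $t$ with rational breakpoints. This proves the claims on running time.

*Stability.* For $0<|x|\le r_0$, we have $b\ge2^p$ and $b|x|\ge2^pr_0$. By (9), it follows that $\rho\le b$ and $|j|\le b|x|/2$. Hence $x\cdot\hat f\le-|x|^2/4$. The ball $\mathcal B(0,r_0)$ is therefore forward invariant and exponentially attracted to the origin.

Since $\nabla\zeta(x-\gamma_z)\cdot\dot\gamma_z=-\frac d{dt}\zeta(x-\gamma_z)$, integration by parts gives

$$\operatorname{div}j=\sum_{z\in\mathcal Z_0}\Big[\zeta(x-z)-\Big(1+\frac{t_z}{n_g}\Big)\zeta(x)+\frac1{n_g}\int_0^{t_z}\zeta(x-\gamma_z)\,dt\Big]\ge\frac\rho{2n_g}-2n_g\zeta .$$

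Moreover, $\operatorname{div}(-bx)=(p-n)b\ge2b$, and $2n_g\zeta\le b$ by (9). Consequently,

$$\operatorname{div}\big((\rho+b)\hat f\big)\ge\frac{\rho+b}{2n_g}\qquad\text{on }\mathbb R^n\setminus\{0\}.$$

Let $\nu$ be the measure with density $\rho+b$ on $\mathbb R^n\setminus\{0\}$. By Liouville's formula, the flow over time $t$ multiplies the $\nu$-measure of a set by at least $e^{t/(2n_g)}$. Let $A_t$ be the set of initial states whose solution is outside $\mathcal B(0,r_0)$ at time $t$. Then

$$\nu(A_t)\le e^{-t/(2n_g)}\,\nu(\{|x|>r_0\}).\tag{11}$$

Since $p\ge n+2$, the last factor is finite and polynomially bounded in $L/\varepsilon$. The states that do not converge lie in every $A_t$, and $\rho+b>0$. This proves i).

*Accuracy.* Let $x\in\mathrm{ROA}(f)$. Sample its true solution at the times $i\tau$, and round each sample to a nearest node $z_i$. Since $|f|\le B$,

$$\Big|\frac{z_{i+1}-z_i}\tau-f(z_i)\Big|\le\frac{r_0}\tau+L(r_0+\tau B)\le\frac\varepsilon4 .$$

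Thus consecutive nodes satisfy (8). Since $z_i=0$ for large $i$, we have $z_0\in\mathcal Z_0$.

If $|x|>4r_0$, then $z_0\ne0$ and $t_{z_0}\ge\tau\ge t_0$. For $t\le t_0$, each coordinate of $x-\gamma_{z_0}(t)$ has modulus at most $3h/4$. Therefore $\rho(x)\ge\rho_0$ in this case.

By (10), $\hat f(x)$ is a convex combination of $-x$ and the velocities of edges passing within $r_0$ of $x$. Such an edge starts at a node $z$ with $|z-x|\le r_0+\tau(B+1)\le\varepsilon/(10L)$. By (8), its velocity is within $2\sigma(x)+\varepsilon/2$ of $f(x)$.

It remains to bound the contribution of $-x$. If $|x|\le4r_0$, then $|x+f(x)|\le8Lr_0\le\varepsilon/2$. If $|x|>4r_0$, the weight of $-x$ is at most $2^{-p}/\rho_0\le\varepsilon/(4B)$, while $|x+f(x)|\le2B$. In both cases the contribution is at most $\varepsilon/2$. This proves ii).

The same two cases show that $\rho+b\ge2^{-p}$ on $\mathrm{ROA}(f)\setminus\{0\}$. Together with (11) and $r_0\le\varepsilon$, this proves iii). ∎

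**Remark 5.** Measuring $f\in\mathcal S$ on $\mathcal Z$ with precision $\varepsilon$ gives an error of at most $3\varepsilon$ on $\Omega$. Thus the task in Theorem 6 ii), which has no computable time bound, is solved in polynomial time once "every point of $\Omega$" is replaced by "almost every point of $\Omega$" in the guarantee. The running time is exponential in $n$. Theorem 7 gives no bound on an RKHS norm of $\hat f$.

## 5 Conclusion

We have shown that prior knowledge of the ROA cannot be imposed exactly by an algorithm without conservatism. In dimension at least five for Matérn kernels, and at least six for the Gaussian kernel, the constrained regression problem cannot be solved even approximately. In the same setting, sound estimators have no computable time bound, and polynomial Lyapunov functions have no computable degree bound. Some additional assumption, such as the quadratic Lyapunov function of [1], is therefore unavoidable if every initial state must be attracted. When a set of measure zero is exempted, no such assumption is needed, and a polynomial-time estimator retains the error bounds of an unconstrained one up to a factor of about two.

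The negative results are worst-case statements, and they use the fact that the prior knowledge places no bound on the duration of transients. Dimensions two to four, and dimension five for the Gaussian kernel, are not settled here.
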